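# A characterization of the Painlevé–Kuratowski stability of set optimization problems over all compact convex feasible sets, and the connectedness it forces

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider finite dimensional set optimization problems whose objective mapping is continuous and compact-valued on a compact convex set $\Omega\subseteq\mathbb R^m$. No convexity of the objective mapping is assumed. We prove that, at a given tolerance, the weak minimal approximate solution sets are Painlevé–Kuratowski continuous over all compact convex subsets of $\Omega$ if and only if they are so over simplices with at most $m+1$ vertices. This holds if and only if the objective mapping satisfies an explicit condition, which we call strict simplicial quasi-convexity. The number $m+1$ cannot be reduced. The non-strict form of the condition is equivalent to the connectedness of all these solution sets. Moreover, stability over all compact convex feasible sets forces these solution sets to be arcwise connected, locally connected and Čech acyclic. Finally, a linear error bound that holds uniformly on simplices, for all tolerances from a given one on, holds on all compact convex sets with the same constant. For Lipschitz objective mappings it forces contractibility.

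**Keywords** Set optimization problem · Painlevé–Kuratowski convergence · Generalized convexity · Connectedness · Well-posedness

**Mathematics Subject Classification** 49J53 · 49K40 · 90C31

## 1 Introduction

A basic question in vector and set optimization is whether the solution sets converge when the feasible sets do. For continuous data, the upper convergence of the weak solution sets is automatic, and the difficulty lies in the lower convergence. For vector problems, Lucchetti and Miglierina (2004) treated convex objectives, and Crespi et al. (2009) treated cone-quasiconvex ones. For set optimization problems, convergence results were given by Gutiérrez et al. (2016), Karuna and Lalitha (2019) and Anh et al. (2020). Han et al. (2020) proved the Painlevé–Kuratowski convergence of the weak minimal approximate solution sets for strictly naturally quasi cone-convex mappings. Later, Ansari et al. (2022) worked with quasiconnected mappings, and Peng et al. (2024, 2026) considered general ordering sets and improvement sets. Han (2026) studied approximate solutions by means of a gap function. Gorno and Rivello (2020) obtained related maximum theorems for incomplete preferences.

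In this literature, generalized convexity serves as a sufficient condition, and it is natural to ask how much of it is needed. For scalar functions there are classical answers. Martos (1975) related explicit quasiconvexity to local minima being global on convex subsets, and Zang and Avriel (1975) related the local-global property to the lower semicontinuity of level sets. With several criteria the situation is different: a problem can be stable on every compact convex set, at every tolerance, and still have disconnected level sets (Example 3.1).

The first aim of this paper is to determine exactly which continuous compact-valued mappings give stable problems on all compact convex subsets of a compact convex domain in $\mathbb R^m$. The answer is a strict form of the following condition:

> If a point of a simplex is strictly dominated by all the vertices other than $z$, then $z$ is strictly dominated by some point of the simplex.

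We also show that stability can be tested at the vertices of simplices with $m+1$ vertices, and that a modulus of continuity found there gives one for all compact convex sets (Theorem 3.1). In general, fewer vertices do not suffice (Example 4.1).

The topology of the solution sets has been a separate line of research. Han et al. (2019) proved arcwise connectedness under strict natural quasi cone-convexity, and Chen and Han (2023) proved contractibility under strict quasi cone-convexlikeness. Han et al. (2020, Theorem 4.2) used the connectedness of the approximate solution sets as a hypothesis for extended well-posedness.

The second aim of this paper is to show that connectedness is a consequence of stability. The condition displayed above is equivalent to the connectedness of the weak solution sets over all compact convex sets (Theorem 4.1). Stability over all these sets forces arcwise connectedness, local connectedness and acyclicity (Theorem 4.2). For a Lipschitz objective mapping, uniform Lipschitz dependence on the tolerance forces contractibility (Theorem 4.3). These statements concern the whole family of convex feasible sets, and stability at one feasible set does not imply connectedness (Remark 4.1).

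Some of the ideas used below have earlier sources. Describing lower semicontinuity by a uniform estimate for approximate solutions, as in Theorem 3.1(iv), goes back to Zhao (1997) and Kien (2005). John (2001) showed that a Knaster–Kuratowski–Mazurkiewicz type condition is necessary for the solvability of Minty variational inequalities on all compact convex subsets. Our necessity results are analogous, with stability or connectedness in place of solvability. Our sufficiency proof combines the selection argument of Browder (1968) with a Leray–Schauder boundary argument.

Section 2 fixes the notation and introduces simplicial quasi-convexity. Section 3 characterizes the Painlevé–Kuratowski convergence. Section 4 deals with connectedness, error bounds and contractibility.

## 2 Preliminaries

Let $X=\mathbb R^m$ and $Y=\mathbb R^l$ carry their Euclidean norms, and let $B_X$ be the closed unit ball of $X$. Let $C\subseteq Y$ be a closed, convex and pointed cone, and fix $e\in\operatorname{int}C$. We write $t^+=\max\{t,0\}$. Square brackets denote convex hulls, as in $[y_1,\dots,y_k]$ and $[w,A]=\operatorname{conv}(\{w\}\cup A)$.

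Throughout the paper, **$\Omega\subseteq X$ is nonempty, compact and convex, and $F:\Omega\to2^Y$ is continuous with nonempty compact values.** Continuity and Lipschitz continuity of $F$ refer to the Hausdorff distance $H$.

For $\varepsilon\ge0$ and nonempty sets $A,B\subseteq Y$, put
$$A\le^l_\varepsilon B\iff B\subseteq A+C+\varepsilon e,\qquad A\ll^l_\varepsilon B\iff B\subseteq A+\operatorname{int}C+\varepsilon e .$$
For a nonempty compact set $D\subseteq\Omega$, we study the problem
$$\text{(SOP)}\qquad \min F(x)\quad\text{subject to}\quad x\in D .$$

**Definition 2.1** (Han et al. 2020) Let $\varepsilon\ge0$. A point $x\in D$ belongs to

(i) the $l$-minimal approximate solution set $E_l(\varepsilon,D)$ if $y\in D$ and $F(y)\le^l_\varepsilon F(x)$ imply $F(x)\le^l_\varepsilon F(y)$;

(ii) the weak $l$-minimal approximate solution set $W_l(\varepsilon,D)$ if $y\in D$ and $F(y)\ll^l_\varepsilon F(x)$ imply $F(x)\ll^l_\varepsilon F(y)$.

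The exact solution sets correspond to $\varepsilon=0$, and we write $E_l(D)=E_l(0,D)$.

The lower limit $\operatorname{Li}A_n$ consists of the limits of sequences $x_n\in A_n$, and the upper limit $\operatorname{Ls}A_n$ consists of their cluster points. Both sets are closed. We write $A_n\xrightarrow{K}A$ if both equal $A$. For nonempty subsets of $\Omega$ and a closed set $A$, this is equivalent to $H(A_n,A)\to0$ (Rockafellar and Wets 2004, Chap. 4).

Fix an integer $d$ with $1\le d\le m$. Let $\mathcal K_d$ be the family of nonempty compact convex subsets of $\Omega$ of dimension at most $d$. The main case is $d=m$, in which there is no restriction on the dimension. By a *simplex* we mean the convex hull of $d+1$ points of $\Omega$, which need not be distinct or affinely independent.

Let $\xi(w)=\max\{t\in\mathbb R:w-te\in C\}$, and define
$$\varphi(y,x)=\min_{u\in F(x)}\max_{v\in F(y)}\xi(u-v),\qquad g_D(x)=\max_{y\in D}\varphi(y,x).$$
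Up to sign, $\varphi$ is the scalarizing function of Hernández and Rodríguez-Marín (2007). The next lemma collects standard facts.

**Lemma 2.1** *Let $\varepsilon\ge0$ and let $D\subseteq\Omega$ be nonempty and compact.*

(i) *The function $\varphi$ is continuous, and it is Lipschitz if $F$ is. The function $(D,x)\mapsto g_D(x)$ is continuous.*

(ii) *$F(y)\le^l_\varepsilon F(x)$ if and only if $\varphi(y,x)\ge\varepsilon$, and $F(y)\ll^l_\varepsilon F(x)$ if and only if $\varphi(y,x)>\varepsilon$.*

(iii) *$W_l(\varepsilon,D)=\{x\in D:g_D(x)\le\varepsilon\}\ne\emptyset$. If $\varepsilon>0$, then $E_l(\varepsilon,D)=\{x\in D:g_D(x)<\varepsilon\}$.*

(iv) *If $0\le\varepsilon_n\to\varepsilon$ and nonempty compact sets $D_n\subseteq\Omega$ converge to $D$, then $\operatorname{Ls}W_l(\varepsilon_n,D_n)\subseteq W_l(\varepsilon,D)$. If also $\varepsilon>0$, then $\operatorname{cl}E_l(\varepsilon,D)\subseteq\operatorname{Li}E_l(\varepsilon_n,D_n)$.*

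*Proof* The function $\xi$ is finite, superadditive and positively homogeneous, and hence Lipschitz. Moreover, $w\in\varepsilon e+C$ if and only if $\xi(w)\ge\varepsilon$, and $w\in\varepsilon e+\operatorname{int}C$ if and only if $\xi(w)>\varepsilon$. This gives (i) and (ii).

Put $\mu(x)=\min_{u\in F(x)}\xi(u)$. Since $\xi(u-v)\le\xi(u)-\xi(v)$, we have $\varphi(y,x)\le\mu(x)-\mu(y)$. Hence $\varphi(y,x)+\varphi(x,y)\le0$, which yields the formulas in (iii). Also $g_D\le0$ at every minimizer of $\mu$ on $D$, so $W_l(\varepsilon,D)\neq\emptyset$. Assertion (iv) follows from (i) and (iii). □

**Definition 2.2** A *configuration* is a tuple $\sigma=(z,x,y_1,\dots,y_d)\in\Omega^{d+2}$ such that
$$x\in\Delta_\sigma:=[z,y_1,\dots,y_d].$$
It is a configuration *in $D$* if $\Delta_\sigma\subseteq D$. We put
$$a(\sigma)=\min_{i}\varphi(y_i,x),\qquad b(\sigma)=g_{\Delta_\sigma}(z).$$

A shorter nonempty list of points $y_i$ is completed by repetitions. The configurations form a compact set on which $a$ and $b$ are continuous. For a configuration in $D$, we have $b(\sigma)\le g_D(z)$.

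**Definition 2.3** Let $\varepsilon\ge0$ and let $J\subseteq\mathbb R_+$ be nonempty and compact. The mapping $F$ is called

(i) *simplicially quasi $C$-convex at $\varepsilon$* if, for every configuration $\sigma$ with $F(y_i)\ll^l_\varepsilon F(x)$ for all $i$, there exists $y\in\Delta_\sigma$ with $F(y)\ll^l_\varepsilon F(z)$;

(ii) *strictly simplicially quasi $C$-convex on $J$* if for every $r>0$ there exists $\eta>0$ with the following property: for every $\varepsilon\in J$ and every configuration $\sigma$ with $\|x-z\|\ge r$ and $F(y_i)\ll^l_\varepsilon F(x)$ for all $i$, there exists $y\in\Delta_\sigma$ with $F(y)\ll^l_{\varepsilon+\eta}F(z)$.

Both notions refer to the fixed integer $d$. By Lemma 2.1, they read
$$a(\sigma)>\varepsilon\ \Longrightarrow\ b(\sigma)>\varepsilon, \tag{$Q_\varepsilon$}$$
$$\varepsilon\in J,\quad a(\sigma)>\varepsilon,\quad \|x-z\|\ge r\ \Longrightarrow\ b(\sigma)>\varepsilon+\eta. \tag{$SQ_J$}$$
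Since $b(\sigma)\ge a(\sigma)$ when $x=z$, condition $(SQ_J)$ implies $(Q_\varepsilon)$ for every $\varepsilon\in J$.

**Remark 2.1** Let $Y=\mathbb R$, $C=\mathbb R_+$ and $F=\{f\}$. Then $(Q_0)$ is exactly the quasiconvexity of $f$. Indeed, if $f$ is quasiconvex and $f(y_i)<f(x)$ for all $i$, then $f(z)\ge f(x)>f(y_1)$. Conversely, suppose that $x\in[u,v]$ and $f(x)>\max\{f(u),f(v)\}$. Let $z$ minimize $f$ on $[u,v]$, say with $z\in[u,x]$. Then $(z,x,v)$ violates $(Q_0)$.

We need the following form of Carathéodory's theorem.

**Lemma 2.2** *Let $D\in\mathcal K_d$, $z\in D$, $\emptyset\ne S\subseteq D$ and $x\in[z,S]$. Then there is a configuration $(z,x,y_1,\dots,y_d)$ in $D$ with all $y_i\in S$.*

*Proof* The case $x=z$ is clear. Otherwise, write $x-z=\sum_{i=1}^k\lambda_i(y_i-z)$ with $y_i\in S$, $\lambda_i>0$, $\sum\lambda_i\le1$ and $k$ minimal. Suppose that $\sum\nu_i(y_i-z)=0$ with $\nu\ne0$. We may assume that $\sum\nu_i\ge0$. Subtracting a suitable positive multiple of $\nu$ from $\lambda$ then gives a shorter representation. Hence the vectors $y_i-z$ are linearly independent, and $k\le d$. □

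## 3 Painlevé–Kuratowski convergence

In this section, we characterize the convergence of the solution sets over $\mathcal K_d$. For a nonempty compact set $J\subseteq\mathbb R_+$, we use the following *vertex condition*.

$(V_J)$ If $\varepsilon_n\to\varepsilon$ in $J$, $z_n\to z$ and $y_{i,n}\to y_i$ in $\Omega$, and $z\in W_l(\varepsilon,[z,y_1,\dots,y_d])$, then
$$z\in\operatorname{Li}W_l(\varepsilon_n,[z_n,y_{1,n},\dots,y_{d,n}]).$$

For a nonempty compact convex set $A\subseteq\Omega$, put
$$\gamma_A(w)=g_{[w,A]}(w),\qquad G_\varepsilon(A)=\{w\in\Omega:\gamma_A(w)\le\varepsilon\}.$$
Thus $G_\varepsilon(A)$ is the compact set of all points $w$ with $w\in W_l(\varepsilon,[w,A])$. It decreases when $A$ increases. Since $[w',A]\subseteq[w,A]$ for $w'\in[w,A]$, we have
$$W_l(\varepsilon,[w,A])\subseteq G_\varepsilon(A),\qquad\forall w\in\Omega. \tag{1}$$

For points $x,y_1,\dots,y_d$ and $I\subseteq\{1,\dots,d\}$, put
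$$A_I=[y_i:i\in I],\qquad K_I=\Big\{x+\sum_{i\in I}s_i(x-y_i):s_i\ge0\Big\},\qquad K_\emptyset=\{x\}.$$
We call $I$ *independent* if the vectors $x-y_i$, $i\in I$, are linearly independent. We shall use the following elementary facts.

- If $z\in K_I$, then $x\in[z,A_I]$. Conversely, if $x\in[z,A_I]\setminus A_I$, then $z\in K_I$.
- Each point of $K_I$ lies in $K_{I'}$ for some independent $I'\subseteq I$.
- If $I\neq\emptyset$ is independent, then $A_I\subseteq\operatorname{aff}K_I$ and $A_I\cap K_I=\emptyset$. The relative boundary of $K_I$ is the union of the facets $K_{I\setminus\{i\}}$, $i\in I$.

The first lemma derives the convexity condition from stability, and also from connectedness.

**Lemma 3.1** *Let $\varepsilon\ge0$. Assume that one of the following conditions holds:*

(a) *$(V_{\{\varepsilon\}})$ is satisfied;*

(b) *$W_l(\varepsilon,\Delta)$ is connected for every simplex $\Delta$.*

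*Then $(Q_\varepsilon)$ holds.*

*Proof* *Step 1.* Let $A$ be the convex hull of $k$ points of $\Omega$, where $1\le k\le d$, and let $L\supseteq A$ be an affine subspace. We claim that every nonempty set $Z$ that is open and closed in $G_\varepsilon(A)\cap L$ meets $A$.

Assume (a). Let $z$ minimize $\operatorname{dist}(\cdot,A)$ on the compact set $Z$, and suppose that $z\notin A$. Choose $z_n\in[z,A]$ with $z_n\to z$ and $\operatorname{dist}(z_n,A)<\operatorname{dist}(z,A)$. Since $z\in W_l(\varepsilon,[z,A])$, there exist $w_n\in W_l(\varepsilon,[z_n,A])$ with $w_n\to z$. By (1), $w_n\in G_\varepsilon(A)\cap L$, so $w_n\in Z$ for large $n$. The convexity of $\operatorname{dist}(\cdot,A)$ gives
$$\operatorname{dist}(w_n,A)\le\operatorname{dist}(z_n,A)<\operatorname{dist}(z,A),$$
which contradicts the choice of $z$.

Assume (b). Take $z\in Z$ and $y\in A$, and put $z_t=(1-t)z+ty$. The mapping $t\mapsto W_l(\varepsilon,[z_t,A])$ is upper semicontinuous on $[0,1]$ by Lemma 2.1(iv), and its values are nonempty and connected. Hence the union of its values is connected. By (1), this union lies in $G_\varepsilon(A)\cap L$. It contains $z$, and so it lies in $Z$. It also contains the nonempty subset $W_l(\varepsilon,A)$ of $A$. This proves the claim.

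*Step 2.* Let $\sigma$ be a configuration with $a(\sigma)>\varepsilon$. We show by induction on $|I|$ that
$$K_I\cap G_\varepsilon(A_I)=\emptyset,\qquad\forall I\ne\emptyset. \tag{2}$$
We have $x\notin G_\varepsilon(A_I)$ because $\varphi(y_i,x)>\varepsilon$. Together with the induction hypothesis and the monotonicity of $G_\varepsilon$, this shows that $K_{I'}$ misses $G_\varepsilon(A_I)$ for every proper subset $I'$ of $I$.

If $I$ is not independent, these cones cover $K_I$, and (2) follows. If $I$ is independent, they cover the relative boundary of $K_I$. In that case $K_I\cap G_\varepsilon(A_I)$ is open and closed in $G_\varepsilon(A_I)\cap\operatorname{aff}K_I$. It does not meet $A_I$, so it is empty by Step 1.

*Step 3.* Suppose that $x\in[y_1,\dots,y_d]$. Then $\sum_{i\in I}\lambda_i(x-y_i)=0$ for some $I\ne\emptyset$ and some $\lambda_i>0$. It follows that $y_i\in K_I$ for every $i\in I$. By (1),
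$$\emptyset\ne W_l(\varepsilon,A_I)\subseteq K_I\cap G_\varepsilon(A_I),$$
contrary to (2). Therefore $x\notin[y_1,\dots,y_d]$, and so $z\in K_{\{1,\dots,d\}}$. Now (2) gives $b(\sigma)>\varepsilon$. □

**Lemma 3.2** *Assume $(Q_\varepsilon)$. Let $D\in\mathcal K_d$, $W=W_l(\varepsilon,D)$ and $P(x)=\{y\in D:\varphi(y,x)>\varepsilon\}$. Then:*

(i) *$x\notin\operatorname{conv}P(x)$ for every $x\in D$;*

(ii) *there is a continuous mapping $p:D\setminus W\to D$ with $p(x)\in\operatorname{conv}P(x)$;*

(iii) *if $z\in D$ and $0<r<\operatorname{dist}(z,W)$, then there is a configuration $\sigma=(z,x,y_1,\dots,y_d)$ in $D$ with $a(\sigma)>\varepsilon$ and $\|x-z\|=r$.*

*Proof* (i) Suppose that $x\in\operatorname{conv}P(x)$, and take $z\in W$. Lemma 2.2 with $S=P(x)$ gives a configuration with $a(\sigma)>\varepsilon$ and $b(\sigma)\le g_D(z)\le\varepsilon$. This contradicts $(Q_\varepsilon)$.

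(ii) The sets $\{x\in D:\varphi(y,x)>\varepsilon\}$, $y\in D$, form an open cover of $D\setminus W$. Take a locally finite partition of unity $\{\lambda_y\}$ subordinate to it, and put $p(x)=\sum_y\lambda_y(x)y$.

(iii) Let $U=D\cap(z+rB_X)\subseteq D\setminus W$. The radial retraction $R$ of $X$ onto $z+rB_X$ maps $D$ into $U$. By Brouwer's theorem, there exists $x\in U$ with $x=R(p(x))$. By (i), $p(x)\ne x$. Hence $\|x-z\|=r$ and $x\in[z,p(x)]$. It remains to apply Lemma 2.2 with $S=P(x)$. □

We now quantify the vertex condition. For $\delta\ge0$, let $\omega(\delta)$ be the larger of $\delta$ and
$$\sup\ \operatorname{dist}\big(z,W_l(\varepsilon',[z',y_1',\dots,y_d'])\big).$$
The supremum is taken over all $\varepsilon,\varepsilon'\in J$ and all points of $\Omega$ satisfying
$$z\in W_l(\varepsilon,[z,y_1,\dots,y_d]),\qquad \max\Big\{|\varepsilon-\varepsilon'|,\ \|z-z'\|,\ \max_i\|y_i-y_i'\|\Big\}\le\delta. \tag{3}$$
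The function $\omega$ is nondecreasing. By compactness and Lemma 2.1(iv), $(V_J)$ holds if and only if $\omega(\delta)\to0$ as $\delta\to0^+$. We denote by $\omega^{\circ d}$ the $d$-fold composition of $\omega$.

**Lemma 3.3** *Assume $(V_J)$. Suppose that (3) holds with $\varepsilon,\varepsilon'\in J$, and that $\sigma'=(z',x',y_1',\dots,y_d')$ is a configuration with $a(\sigma')>\varepsilon'$. Then $\|x'-z\|\le\omega^{\circ d}(\delta)$.*

*Proof* Form the sets $A_I$ and $K_I$ from $x',y_1',\dots,y_d'$. By Lemma 3.1, $(Q_{\varepsilon'})$ holds. Lemma 3.2(i), applied to $\Delta_{\sigma'}$, gives $x'\notin[y_1',\dots,y_d']$. Hence $z'\in K_{I_0}$ for some independent $I_0$.

Let $I\ne\emptyset$ be independent, let $t\ge\delta$, and let $u\in\Omega\cap K_I$ satisfy $\|u-z\|\le t$. We claim that some facet of $K_I$ contains a point $u'\in\Omega$ with $\|u'-z\|\le\omega(t)$.

The point $z$ remains a weak $l$-minimal approximate solution on the smaller simplex spanned by $z$ and the points $y_i$, $i\in I$. Hence there exists $w\in W_l(\varepsilon',[u,A_I])$ with $\|w-z\|\le\omega(t)$. Clearly $w\in\operatorname{aff}K_I$, and $\gamma_{A_I}(w)\le\varepsilon'$ by (1). If $w\in K_I$, then $(w,x',(y_i')_{i\in I})$ is a configuration violating $(Q_{\varepsilon'})$. Thus $w\notin K_I$, and the segment $[u,w]\subseteq\Omega$ meets the relative boundary of $K_I$ at a point $u'$. Since $t\le\omega(t)$, we have $\|u'-z\|\le\omega(t)$. This proves the claim.

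Start with $u=z'$, $I=I_0$ and $t=\delta$. After $|I_0|\le d$ applications of the claim, we reach $K_\emptyset=\{x'\}$. □

**Theorem 3.1** *Let $J\subseteq\mathbb R_+$ be nonempty and compact, for instance a single tolerance. The following assertions are equivalent.*

(i) *$W_l(\varepsilon_n,D_n)\xrightarrow{K}W_l(\varepsilon,D)$ whenever $\varepsilon_n\to\varepsilon$ in $J$ and $D_n\xrightarrow{K}D$ in $\mathcal K_d$.*

(ii) *The vertex condition $(V_J)$ holds.*

(iii) *$F$ is strictly simplicially quasi $C$-convex on $J$.*

(iv) *(SOP) is uniformly well-posed: for every $r>0$ there exists $\eta>0$ such that*
$$W_l(\varepsilon+\eta,D)\subseteq W_l(\varepsilon,D)+rB_X,\qquad\forall\varepsilon\in J,\ \forall D\in\mathcal K_d .$$

*In this case, for $\varepsilon,\varepsilon'\in J$, $D,D'\in\mathcal K_d$ and $\delta=\max\{|\varepsilon-\varepsilon'|,H(D,D')\}$, one has*
$$H\big(W_l(\varepsilon,D),W_l(\varepsilon',D')\big)\le2\delta+\omega^{\circ d}(\delta). \tag{4}$$

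*Proof* It is clear that (i) implies (ii).

(ii)⇒(iii). Suppose that (iii) fails. Then there exist $r>0$, $\varepsilon_n\in J$ and configurations $\sigma_n$ such that
$$a(\sigma_n)>\varepsilon_n,\qquad\|x_n-z_n\|\ge r,\qquad b(\sigma_n)\le\varepsilon_n+1/n. \tag{5}$$
Passing to a subsequence, we may assume that $\varepsilon_n\to\varepsilon$ and $\sigma_n\to\sigma$. Then $b(\sigma)\le\varepsilon$, that is, $z\in W_l(\varepsilon,\Delta_\sigma)$. Lemma 3.3 with $\sigma'=\sigma_n$ gives $x_n\to z$. Since also $z_n\to z$, this contradicts (5).

(iii)⇒(iv). Given $r$, take $\eta$ from $(SQ_J)$. Suppose that $z\in W_l(\varepsilon+\eta,D)$ and $\operatorname{dist}(z,W_l(\varepsilon,D))>r$. The configuration given by Lemma 3.2(iii) then satisfies $\varepsilon+\eta<b(\sigma)\le g_D(z)\le\varepsilon+\eta$, which is impossible.

(iv)⇒(i). Let $z\in W_l(\varepsilon,D)$, and choose $z_n\in D_n$ with $z_n\to z$. Given $r>0$, take $\eta$ from (iv). For large $n$ we have $g_{D_n}(z_n)\le\varepsilon_n+\eta$, and so $\operatorname{dist}(z_n,W_l(\varepsilon_n,D_n))\le r$. Hence $z\in\operatorname{Li}W_l(\varepsilon_n,D_n)$. The upper convergence is Lemma 2.1(iv).

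To prove (4), let $z\in W_l(\varepsilon,D)$ and choose $z'\in D'$ with $\|z-z'\|\le\delta$. Suppose that $0<r<\operatorname{dist}(z',W_l(\varepsilon',D'))$. Lemma 3.2(iii) gives a configuration $\sigma'=(z',x',y_1',\dots,y_d')$ in $D'$ with $a(\sigma')>\varepsilon'$ and $\|x'-z'\|=r$. Choose $y_i\in D$ with $\|y_i-y_i'\|\le\delta$. Then (3) holds, and Lemma 3.3 yields $r\le\delta+\omega^{\circ d}(\delta)$. Therefore
$$\operatorname{dist}(z,W_l(\varepsilon',D'))\le2\delta+\omega^{\circ d}(\delta),$$
and (4) follows by symmetry. □

**Remark 3.1** (a) By (4), a uniform Lipschitz estimate on simplices gives one on $\mathcal K_d$. A uniform Hölder estimate with exponent $\alpha\in(0,1)$ gives one with exponent $\alpha^d$.

(b) For $\varepsilon_n>0$ we have $W_l(0,D_n)\subseteq E_l(\varepsilon_n,D_n)\subseteq W_l(\varepsilon_n,D_n)$. Hence, under $(SQ_{\{0\}})$, both approximate solution sets converge to $W_l(0,D)$ whenever $\varepsilon_n\to0^+$ and $D_n\xrightarrow{K}D$ in $\mathcal K_d$.

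(c) If $F$ is strictly naturally quasi $C$-convex on $\Omega$, then assertion (i) holds for every $J$ by Theorems 3.1 and 3.2 of Han et al. (2020). Thus this hypothesis is a special case of (iii).

On an open interval of tolerances, the condition takes a simpler form. The perturbed sets may then be nonconvex, so finite discretizations are covered.

**Theorem 3.2** *Let $T\subseteq(0,+\infty)$ be an open interval. The following assertions are equivalent.*

(i) *If $\varepsilon_n\to\varepsilon$ in $T$ and nonempty compact sets $D_n\subseteq\Omega$ converge to $D\in\mathcal K_d$, then*
$$E_l(\varepsilon_n,D_n)\xrightarrow{K}W_l(\varepsilon,D)\quad\text{and}\quad W_l(\varepsilon_n,D_n)\xrightarrow{K}W_l(\varepsilon,D).$$

(ii) *If $\varepsilon\in T$, $\Delta=[z,y_1,\dots,y_d]$ is a simplex and $z\in W_l(\varepsilon,\Delta)$, then $z\in\operatorname{cl}E_l(\varepsilon,\Delta)$.*

(iii) *If $\varepsilon\in T$ and $\sigma$ is a configuration with $x\ne z$ and $F(y_i)\le^l_\varepsilon F(x)$ for all $i$, then $F(y)\ll^l_\varepsilon F(z)$ for some $y\in\Delta_\sigma$.*

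*Proof* By Lemma 2.1(iv) and the use of constant sequences, (i) is equivalent to
$$W_l(\varepsilon,D)=\operatorname{cl}E_l(\varepsilon,D),\qquad\forall\varepsilon\in T,\ \forall D\in\mathcal K_d. \tag{6}$$
In particular, (i) implies (ii).

(ii)⇒(iii). By Lemma 2.1(iv), $(V_J)$ holds for every nonempty compact $J\subseteq T$, and hence so does $(SQ_J)$. Let $a(\sigma)\ge\varepsilon$ and $r=\|x-z\|>0$. Choose $J=[\varepsilon-\tau,\varepsilon]\subseteq T$ with $\tau>0$, and take the corresponding $\eta$. For $\varepsilon'\in J$ with $\varepsilon-\eta<\varepsilon'<\varepsilon$, we obtain $b(\sigma)>\varepsilon'+\eta>\varepsilon$.

(iii)⇒(i). Let $J\subseteq T$ be nonempty and compact. A cluster point $(\varepsilon,\sigma)$ of a sequence satisfying (5) would have $a(\sigma)\ge\varepsilon\ge b(\sigma)$ and $x\ne z$, contrary to (iii). Hence $(SQ_J)$ holds. By Theorem 3.1, $W_l(\varepsilon-1/n,D)\xrightarrow{K}W_l(\varepsilon,D)$ for every $\varepsilon\in T$. Since $W_l(\varepsilon-1/n,D)\subseteq E_l(\varepsilon,D)$, we obtain (6). □

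**Remark 3.2** Han et al. (2020, Remark 3.1) asked when $\operatorname{Ls}E_l(\varepsilon_n,D_n)\subseteq E_l(\varepsilon,D)$ holds with $\varepsilon>0$. By Lemma 2.1, this inclusion makes the nonempty set $E_l(\varepsilon,D)$ both open and closed in $D$. For a connected compact set $D$, it therefore holds only if $E_l(\varepsilon,D)=D$. This is why the limit in Theorem 3.2 is $W_l(\varepsilon,D)$.

**Remark 3.3** Read $W_l(\varepsilon,D)$ as $\{x\in D:g_D(x)\le\varepsilon\}$, and Definition 2.3 as $(Q_\varepsilon)$ and $(SQ_J)$. Then the proofs of Theorem 3.1 and of Theorems 4.1 and 4.2 below use only two properties of $\varphi$: it is continuous, and $\{x\in D:g_D(x)\le0\}\neq\emptyset$ for every $D\in\mathcal K_d$.

This observation allows us to treat the exact $l$-minimal solutions as well.

**Theorem 3.3** *One has $E_l(D_n)\xrightarrow{K}E_l(D)$ whenever $D_n\xrightarrow{K}D$ in $\mathcal K_d$ if and only if this holds for all sequences of simplices with convergent vertices.*

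*Proof* Assume the convergence for simplices. Then the set
$$R=\{(y,x)\in\Omega^2:x\in E_l([x,y])\}$$
is closed, and it contains the diagonal. Put $\psi(y,x)=\operatorname{dist}((y,x),R)$.

Let $D\in\mathcal K_d$. By Definition 2.1, a point $x\in D$ lies in $E_l(D)$ if and only if $x\in E_l([x,y])$ for all $y\in D$. Hence
$$E_l(D)=\Big\{x\in D:\max_{y\in D}\psi(y,x)\le0\Big\}.$$
This set is nonempty, because an upper semicontinuous mapping has an $l$-minimal solution on every nonempty compact set (see Han et al. 2020, Lemma 2.5). By Remark 3.3, Theorem 3.1 applies to $\psi$ with $J=\{0\}$, and gives the convergence on $\mathcal K_d$. The converse is clear. □

The following example shows that stability does not force convex level sets, or even connected ones.

**Example 3.1** Let $\Omega=[0,2\pi]$, $Y=\mathbb R^3$, $C=\{(t,u,v):t\ge\sqrt{u^2+v^2}\}$, $e=(1,0,0)$ and
$$F(x)=\Big\{\Big(-x,\ \frac\pi2\cos x,\ \frac\pi2\sin x\Big)\Big\}.$$
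Then $\varphi(y,x)=h(y-x)$, where $h(t)=t-\pi|\sin(t/2)|$. The function $h$ is negative on $[-2\pi,\pi)\setminus\{0\}$, and it increases strictly from $0$ to $2\pi$ on $[\pi,2\pi]$. Define $t_\varepsilon\in[\pi,2\pi]$ by $h(t_\varepsilon)=\min\{\varepsilon,2\pi\}$. For $0\le\alpha\le\beta\le 2\pi$, we have
$$W_l(\varepsilon,[\alpha,\beta])=[\max\{\alpha,\beta-t_\varepsilon\},\beta].$$
Hence the assertions of Theorem 3.1 hold for every $J$. However,
$$\{y\in\Omega:F(y)\le^l_0F(0)\}=\{0\}\cup[\pi,2\pi].$$

## 4 Connectedness and error bounds

In this section, we derive topological properties of the solution sets from their stability. We denote by $\check H^q$ the Čech cohomology with integer coefficients, and by $\tilde H^q$ its reduced version. A nonempty compact set is *acyclic* if all its reduced groups vanish. In particular, an acyclic set is connected.

We use two standard tools (Spanier 1966, Chap. 6). The first is the Mayer–Vietoris sequence for compact sets. The second is Alexander duality: for a compact set $S\subseteq X$, there is an isomorphism
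$$\check H^q(S)\cong\tilde H_{m-q-1}(X\setminus S)$$
with reduced singular homology, and it is natural with respect to inclusions.

**Lemma 4.1** *Assume $(Q_\varepsilon)$. Let $D\in\mathcal K_d$, and let $S'$ and $S$ be compact sets with $W_l(\varepsilon,D)\subseteq S'\subseteq S\subseteq D$. Suppose that no configuration $\sigma$ in $D$ satisfies*
$$a(\sigma)>\varepsilon,\qquad z\in S',\qquad x\notin S. \tag{7}$$
*Then the restriction $\tilde H^q(S)\to\tilde H^q(S')$ is zero for every $q\geq0$.*

*Proof* Let $W$ and $p$ be as in Lemma 3.2. Put $v_0(x)=\operatorname{dist}(x,W)(x-p(x))$ on $D\setminus W$, and $v_0=0$ on $W$. Then $v_0$ is continuous on $D$. Let $\Pi$ be the metric projection onto $D$, and define
$$v(x)=x-\Pi(x)+v_0(\Pi(x)),\qquad x\in X.$$
We claim that, for $x\notin S$, we have $v(x)\ne0$ and the ray $x+\mathbb R_+v(x)$ misses $S'$.

*Case 1.* $x\notin D$. Put $\nu=x-\Pi(x)$. Then $\langle\nu,y-\Pi(x)\rangle\le0$ for all $y\in D$, and hence $\langle\nu,v(x)\rangle\ge\|\nu\|^2>0$. The ray stays in the half-space $\{w:\langle\nu,w-\Pi(x)\rangle>0\}$, so it misses $D$.

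*Case 2.* $x\in D\setminus S$. Then $v(x)$ is a positive multiple of $x-p(x)$, which is nonzero by Lemma 3.2(i). If the ray contains a point $z\in S'$, then $x\in[z,p(x)]$. Lemma 2.2 then gives a configuration satisfying (7), which is excluded.

Consequently, the mappings
$$x\mapsto x+t\,v(x)/\|v(x)\|,\qquad0\le t\le1+\operatorname{diam}D,$$
form a homotopy from the inclusion $X\setminus S\to X\setminus S'$ to a mapping with values in $X\setminus D$. So the image of $\tilde H_j(X\setminus S)$ in $\tilde H_j(X\setminus S')$ is contained in the image of $\tilde H_j(X\setminus D)$. By duality, the image of $\check H^q(S)$ in $\check H^q(S')$ is contained in the image of $\check H^q(D)$. Since $D$ is convex, the assertion follows. □

**Theorem 4.1** *Let $\varepsilon\ge0$. The following assertions are equivalent.*

(i) *$W_l(\varepsilon,\Delta)$ is connected for every simplex $\Delta$.*

(ii) *$F$ is simplicially quasi $C$-convex at $\varepsilon$.*

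(iii) *$W_l(\varepsilon,D)$ is acyclic for every $D\in\mathcal K_d$.*

*Proof* Lemma 3.1 shows that (i) implies (ii). Under (ii), Lemma 4.1 applies with $S=S'=W_l(\varepsilon,D)$. The identity of $\tilde H^q(W_l(\varepsilon,D))$ is then zero, which is (iii). Clearly (iii) implies (i). □

Thus connectedness and stability over $\mathcal K_d$ correspond to the non-strict and the strict form of one condition. The strict form also controls the local structure.

**Theorem 4.2** *Assume that the equivalent assertions of Theorem 3.1 hold. Then, for every $r>0$, there exists $\rho\in(0,r)$ such that, for all $\varepsilon\in J$, $D\in\mathcal K_d$ and $w\in W:=W_l(\varepsilon,D)$, the restrictions*
$$\tilde H^q\big(W\cap(w+rB_X)\big)\to\tilde H^q\big(W\cap(w+\rho B_X)\big),\qquad q\ge0, \tag{8}$$
*are zero. Each such set $W$ is acyclic, locally connected and arcwise connected. If $\dim D\le2$, it is contractible.*

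*The same conclusions hold for the sets $E_l(D)$, $D\in\mathcal K_d$, if the convergence in Theorem 3.3 is assumed instead.*

*Proof* The set $W$ is acyclic by Theorem 4.1. Take $\eta$ from $(SQ_J)$ for the radius $r/2$. Choose $\rho\in(0,r/2)$ such that $|\varphi(y,u)-\varphi(y,u')|\le\eta$ whenever $\|u-u'\|\le\rho$. Put
$$U=D\cap(w+rB_X),\quad U'=D\cap(w+\rho B_X),\quad S=W\cup U,\quad S'=W\cup U'.$$

Suppose that a configuration $\sigma$ in $D$ satisfies (7). By $(Q_\varepsilon)$, $z\notin W$. Hence $z\in U'$ and $\|x-z\|>r/2$. This gives
$$\varepsilon+\eta<b(\sigma)\le g_D(z)\le g_D(w)+\eta\le\varepsilon+\eta,$$
a contradiction. By Lemma 4.1, the restriction $\tilde H^{q+1}(S)\to\tilde H^{q+1}(S')$ is zero.

The sets $W$, $U$ and $U'$ are acyclic and contain $w$. The Mayer–Vietoris sequences therefore give isomorphisms
$$\tilde H^q(W\cap U)\cong\tilde H^{q+1}(S),\qquad\tilde H^q(W\cap U')\cong\tilde H^{q+1}(S'),$$
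which commute with the restrictions. Hence the mappings (8) are zero.

For $q=0$, this says that $W\cap U'$ lies in one component of the compact set $W\cap U$. So every point of $W$ has arbitrarily small connected neighborhoods in $W$, and $W$ is locally connected. A locally connected metric continuum is arcwise connected (Kuratowski 1968, §50).

If $\dim D\le2$, we may regard $W$ as a subset of a plane. By duality, it does not separate that plane. A locally connected plane continuum with connected complement is an absolute retract (Borsuk 1967, Chap. V), and hence is contractible.

The last assertion follows by applying the same proof to the function $\psi$ from the proof of Theorem 3.3. □

**Remark 4.1** Stability at one feasible set is not enough. Let $F(x)=\{(x^2-1)^2\}$, $C=\mathbb R_+$, $e=1$, $D=[-2,2]$ and $\varepsilon=1/2$. Then $W_l(\varepsilon,D)=\operatorname{cl}E_l(\varepsilon,D)$, so the solution sets converge at $(\varepsilon,D)$ by Lemma 2.1(iv). However, $W_l(\varepsilon,D)$ has two components.

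The next example shows that, for $d=m$, the simplices in Theorems 3.1, 3.2 and 4.1 cannot be replaced by the convex sets of dimension less than $m$. Its linear part is modeled on the almost semimonotone matrices of Tsatsomeros and Wendler (2019).

**Example 4.1** Let $m\ge2$, $Y=\mathbb R^m$, $C=\mathbb R^m_+$ and $e=(1,\dots,1)$. Let $\Omega=[0,u^1,\dots,u^m]$, where the $u^i$ are the unit vectors. In this example, subscripts on points denote coordinates, and $s(x)=\sum_ix_i$. Fix
$$\frac1m<\theta<\frac1{m-1},\qquad0<\delta<\frac12\Big(\frac1{m-1}-\theta\Big).$$
Define
$$\alpha_i(x)=\frac{(x_i-1+\delta)^+}{\delta},\qquad\beta_i(x)=\theta\min\Big\{s(x),\frac12-s(x)\Big\}-x_i,$$
$$f_i=\beta_i^+-\alpha_i-2\sum_{j\ne i}\alpha_j,\qquad F(x)=\{(f_1(x),\dots,f_m(x))\}.$$

On $\Omega$ we have $0\le\alpha_i\le1$ and $\beta_i\le1/4$. If $\beta_i(x)>0$, then $s(x)<1/2$. If $\alpha_i(y)>0$, then $s(y)>1/2$, $\|y-u^i\|<2\delta$, and $\alpha_j(y)=0$ for $j\ne i$.

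Since $\det(u^1-x,\dots,u^m-x)=1-s(x)$, we can take $\delta$ so small that the following holds: points $x,y^1,\dots,y^m\in\Omega$ are affinely independent whenever $s(x)\le1/2$ and $\alpha_i(y^i)>0$ for all $i$.

Here $\varphi(y,x)=\min_j(f_j(x)-f_j(y))$. We claim that
$$\max\{1,\varphi(y,x)\}=\max\Big\{1,\ \max_i\big(\beta_i(x)+\alpha_i(y)\big)\Big\}. \tag{9}$$
If all $\alpha_i(y)$ vanish, both sides equal $1$. Let $\alpha_i(y)>0$. Then $\varphi(y,x)\le\beta_i^+(x)+\alpha_i(y)$, so both sides equal $1$ unless $\beta_i(x)+\alpha_i(y)>1$. In the remaining case, $\beta_i(x)>0$ and $\alpha_i(y)>3/4$. Hence
$$f_i(x)-f_i(y)=\beta_i(x)+\alpha_i(y)\le\tfrac54,\qquad f_j(x)-f_j(y)\ge2\alpha_i(y)>\tfrac32\quad(j\ne i).$$
This proves (9).

*Stability in dimensions less than $m$.* Let $D\in\mathcal K_{m-1}$ and $x\in D$ with $g_D(x)=\varepsilon>1$. By (9), $s(x)<1/2$. Let $I$ be the nonempty set of indices $i$ for which there exists $y^i\in D$ with $\alpha_i(y^i)>0$. By the choice of $\delta$, we have $|I|\le m-1$. Put
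$$c_i=x_i+\frac{1-\sum_{j\in I}x_j}{|I|}\quad(i\in I),\qquad v=\sum_{i\in I}c_iy^i-x.$$
The $c_i$ are nonnegative and sum to $1$, so $x+v\in D$. Moreover, $0\le s(v)\le1-s(x)$, and $v_i\ge(1-s(x))/(m-1)-\delta$ for $i\in I$. For $i\in I$ and $0<t\le1$, it follows that
$$\beta_i(x+tv)\le\beta_i(x)-t\Big[(1-s(x))\Big(\frac1{m-1}-\theta\Big)-\delta\Big]<\beta_i(x).$$
By (9), $g_D(x+tv)<\varepsilon$. Thus (6) holds with $d=m-1$ and $T=(1,+\infty)$. By Theorems 3.2 and 4.2, the sets $W_l(\varepsilon,D)$ are stable and connected on $\mathcal K_{m-1}$ for all $\varepsilon>1$.

*Failure in dimension $m$.* By (9), $g_\Omega(0)\le1$ and $g_\Omega(u^1)\le1$. If $s(x)=1/4$, then $x_i\le1/(4m)$ for some $i$, and so $g_\Omega(x)\ge1+(\theta-1/m)/4$. Hence $W_l(\varepsilon,\Omega)$ is disconnected whenever
$$1<\varepsilon<1+\frac14\Big(\theta-\frac1m\Big).$$
By Theorem 4.2, stability over $\mathcal K_m$ fails at each of these tolerances.

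Finally, we turn to linear error bounds. Assertion (i) below says exactly that each mapping $\varepsilon\mapsto W_l(\varepsilon,D)$ is $\kappa^{-1}$-Lipschitz on $[\varepsilon_0,+\infty)$ for the Hausdorff distance.

**Theorem 4.3** *Let $\varepsilon_0\ge0$ and $\kappa>0$. The following assertions are equivalent.*

(i) *For all $\varepsilon\ge\varepsilon_0$, $D\in\mathcal K_d$ and $z\in D$,*
$$\kappa\operatorname{dist}(z,W_l(\varepsilon,D))\le(g_D(z)-\varepsilon)^+. \tag{10}$$

(ii) *Inequality (10) holds for all $\varepsilon\ge\varepsilon_0$ and all simplices $D=[z,y_1,\dots,y_d]$.*

(iii) *Every configuration with $a(\sigma)>\varepsilon_0$ satisfies $b(\sigma)\ge a(\sigma)+\kappa\|x-z\|$.*

*If they hold and $F$ is Lipschitz, then $W_l(\varepsilon,D)$ is a retract of $D$, and hence contractible, for all $\varepsilon\ge\varepsilon_0$ and $D\in\mathcal K_d$.*

*Proof* It is clear that (i) implies (ii).

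(ii)⇒(iii). By (ii) and Lemma 2.1(i), $(V_{\{\varepsilon_0\}})$ holds, and hence so does $(Q_{\varepsilon_0})$. Let $a:=a(\sigma)>\varepsilon_0$. We may assume that $z\ne x$. By Lemma 3.2(i), $x\notin[y_1,\dots,y_d]$, so $z\in K_{I_0}$ for a nonempty independent $I_0$.

Fix $\kappa'\in(0,\kappa)$. We show by induction on $|I|$ that, for every nonempty independent $I$,
$$\gamma_{A_I}(w)-\kappa'\|w-x\|\ge a,\qquad\forall w\in\Omega\cap K_I. \tag{11}$$
Let $w$ minimize the left side on $\Omega\cap K_I$. By $(Q_{\varepsilon_0})$, $\gamma_{A_I}(w)>\varepsilon_0$. For small $t>0$, apply (ii) to $[w,A_I]$ with the tolerance $\gamma_{A_I}(w)-t$. In view of (1), there exists $w_t\in[w,A_I]$ with
$$\|w_t-w\|\le t/\kappa,\qquad\gamma_{A_I}(w_t)\le\gamma_{A_I}(w)-t.$$
If $w$ were in the relative interior of $K_I$, then for small $t$ the point $w_t$ would lie in $\Omega\cap K_I$ and give a smaller value. Hence $w$ lies in a facet $K_{I'}$. If $I'=\emptyset$, then $w=x$ and $\gamma_{A_I}(x)\ge a$. Otherwise, we use $\gamma_{A_I}\ge\gamma_{A_{I'}}$ and the induction hypothesis. This proves (11).

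Since $b(\sigma)\ge\gamma_{A_{I_0}}(z)$, letting $\kappa'\to\kappa$ gives (iii).

(iii)⇒(i). Condition $(Q_\varepsilon)$ holds for every $\varepsilon\ge\varepsilon_0$. If $0<r<\operatorname{dist}(z,W_l(\varepsilon,D))$, then Lemma 3.2(iii) gives a configuration with $g_D(z)\ge b(\sigma)>\varepsilon+\kappa r$. This yields (10).

Now let $F$ be Lipschitz, and fix $\varepsilon\ge\varepsilon_0$ and $D\in\mathcal K_d$. On $D$, define
$$\chi=(g_D-\varepsilon)^+,\qquad M(x)=\operatorname{conv}\{y\in D:\varphi(y,x)=g_D(x)\}.$$
The function $\chi$ is Lipschitz. The mapping $M$ is upper semicontinuous with nonempty compact convex values. By Lemma 3.2(i), $x\notin M(x)$ when $\chi(x)>0$. We consider the absolutely continuous solutions in $D$ of
$$\dot x(t)\in\chi(x(t))\big(M(x(t))-x(t)\big). \tag{12}$$

*Step 1.* We claim that every solution satisfies
$$\frac{\mathrm d}{\mathrm dt}\chi(x(t))\le-\kappa\|\dot x(t)\|\quad\text{for almost every }t. \tag{13}$$
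Take an interior time $t$ at which both derivatives exist and (12) holds. Put $x=x(t)$ and $c=\chi(x)$. If $c=0$, both sides of (13) vanish.

Let $c>0$, and write $\dot x(t)=c(y-x)$ with $y\in M(x)$. For small $h>0$, put
$$z_h=x(t-h),\qquad x_h=\frac{z_h+hcy}{1+hc}.$$
Then $x_h=x+o(h)$. Apply Lemma 2.2 to $z_h$, $x_h$ and the set of maximizers of $\varphi(\cdot,x)$ on $D$. Since $\varphi$ is Lipschitz, we get a configuration $\sigma_h$ in $D$ with $a(\sigma_h)=g_D(x)+o(h)>\varepsilon_0$. By (iii),
$$g_D(z_h)\ge a(\sigma_h)+\kappa\|x_h-z_h\|=g_D(x)+\kappa h\|\dot x(t)\|+o(h).$$
This proves (13).

*Step 2.* Fix $\tau>0$. By compactness, there exists $c_\tau>0$ such that $\operatorname{dist}(x,M(x))\ge c_\tau$ whenever $\chi(x)\ge\tau/2$. Put $t_\tau=3/(\kappa c_\tau)$. By (13), every solution of (12) on $[0,t_\tau]$ with $\chi(x(0))\le2\tau$ satisfies
$$\chi(x(t_\tau))\le\tau/2,\qquad\|x(t_\tau)-x(0)\|\le2\tau/\kappa. \tag{14}$$

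By the approximate selection theorem (Aubin and Cellina 1984, Sect. 1.12), there are Lipschitz mappings $p_n:D\to D$ whose graphs lie in the $1/n$-neighborhood of the graph of $M$. Since $D$ is convex, the equation $\dot x=\chi(x)(p_n(x)-x)$ defines a continuous semiflow on $D$. This semiflow fixes each point of $W_l(\varepsilon,D)$.

Choose one trajectory on $[0,t_\tau]$ for each $n$. By the Arzelà–Ascoli theorem and the convergence theorem for differential inclusions (Aubin and Cellina 1984, Sect. 1.4), a subsequence converges uniformly to a solution of (12). In view of (14), there is therefore an index $n$ whose time-$t_\tau$ mapping $R_\tau$ satisfies
$$\chi(R_\tau(x))\le\tau,\qquad\|R_\tau(x)-x\|\le3\tau/\kappa\qquad\text{whenever }\chi(x)\le2\tau. \tag{15}$$

*Step 3.* Choose $\tau_0>0$ with $\chi\le2\tau_0$ on $D$, and put $\tau_j=2^{-j}\tau_0$. By (15), the mappings $R_{\tau_j}\circ\dots\circ R_{\tau_0}$ converge uniformly on $D$. Their limit is continuous, takes its values in $\{\chi=0\}=W_l(\varepsilon,D)$, and fixes each point of this set. Hence it is the required retraction. □

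**Remark 4.2** Example 3.1 satisfies the assertions of Theorem 4.3 with $\varepsilon_0=0$ and $\kappa=1$, because $h'\ge1$ on $(\pi,2\pi)$. Thus the theorem covers mappings with disconnected level sets. For $\dim D\ge3$, we do not know whether the assertions of Theorem 3.1 alone imply contractibility.

## References

Anh LQ, Duy TQ, Hien DV, Kuroiwa D, Petrot N (2020) Convergence of solutions to set optimization problems with the set less order relation. J Optim Theory Appl 185:416–432

Ansari QH, Hussain N, Sharma PK (2022) Convergence of the solution sets for set optimization problems. J Nonlinear Var Anal 6:165–183

Aubin JP, Cellina A (1984) Differential inclusions. Springer, Berlin

Borsuk K (1967) Theory of retracts. PWN, Warsaw

Browder FE (1968) The fixed point theory of multi-valued mappings in topological vector spaces. Math Ann 177:283–301

Chen B, Han Y (2023) Contractibility of the solution sets for set optimization problems. arXiv:2311.15185

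Crespi GP, Papalia M, Rocca M (2009) Extended well-posedness of quasiconvex vector optimization problems. J Optim Theory Appl 141:285–297

Gorno L, Rivello A (2020) A maximum theorem for incomplete preferences. arXiv:2007.09781

Gutiérrez C, Miglierina E, Molho E, Novo V (2016) Convergence of solutions of a set optimization problem in the image space. J Optim Theory Appl 170:358–371

Han Y (2026) Cone sequential compactness, weak minimal point sets, and applications to set optimization problems. arXiv:2612.31957

Han Y, Wang SH, Huang NJ (2019) Arcwise connectedness of the solution sets for set optimization problems. Oper Res Lett 47:168–172

Han Y, Zhang K, Huang NJ (2020) The stability and extended well-posedness of the solution sets for set optimization problems via the Painlevé–Kuratowski convergence. Math Meth Oper Res 91:175–196

Hernández E, Rodríguez-Marín L (2007) Nonconvex scalarization in set optimization with set-valued maps. J Math Anal Appl 325:1–18

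John R (2001) A note on Minty variational inequalities and generalized monotonicity. In: Generalized convexity and generalized monotonicity. Lecture notes in economics and mathematical systems, vol 502. Springer, Berlin, pp 240–246

Karuna, Lalitha CS (2019) External and internal stability in set optimization. Optimization 68:833–852

Kien BT (2005) On the lower semicontinuity of optimal solution sets. Optimization 54:123–130

Kuratowski K (1968) Topology, vol 2. Academic Press, New York

Lucchetti RE, Miglierina E (2004) Stability for convex vector optimization problems. Optimization 53:517–528

Martos B (1975) Nonlinear programming: theory and methods. North-Holland, Amsterdam

Peng ZY, Shao CY, Zeng Y, Xiao YB (2024) Painlevé–Kuratowski stability of approximate solution sets for perturbed set optimization problems under general ordering sets by recession cone. Taiwan J Math 28:611–636

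Peng ZY, Zeng Y, Chuong TD, Yun S, Yang X (2026) Solution stability and well-posedness for classes of parametric set optimization problems. J Optim Theory Appl 208:17

Rockafellar RT, Wets RJ-B (2004) Variational analysis. Springer, Berlin

Spanier EH (1966) Algebraic topology. McGraw-Hill, New York

Tsatsomeros MJ, Wendler M (2019) Semimonotone matrices. Linear Algebra Appl 578:207–224

Zang I, Avriel M (1975) On functions whose local minima are global. J Optim Theory Appl 16:183–190

Zhao J (1997) The lower semicontinuity of optimal solution sets. J Math Anal Appl 207:240–254
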